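# A Short Proof of the Mittelman–Miller Error Bounds for the Improved Fast Gauss Transform

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mittelman and Miller bounded the truncation error of the improved fast Gauss transform (IFGT), uniformly over all targets, for sources in a ball centered at the expansion point. Their proof locates the worst target and then differentiates with respect to the radius of the ball. We replace both steps by one observation: the error majorant increases when the source and the target move outward by the same distance. A single logarithmic derivative then shows that the bound can be computed by bisection. The proof covers every dimension, radius and truncation order, and weights of either sign. We also treat the companion bound for known sources. The function maximized in that bound was asserted to have a single maximum. We show that it can have two, and give a line search with guaranteed accuracy that does not need this property.**

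***Index Terms*—Error bounds, improved fast Gauss transform, incomplete gamma function, kernel density estimation, line search.**

## I. INTRODUCTION

GAUSSIAN summation is the task of evaluating

$$G(t)=\kappa\sum_{j=1}^{N}q_j\,e^{-\|t-s_j\|^2/2\sigma^2}\tag{1}$$

at many targets $t\in\mathbb R^D$. Here $s_j\in\mathbb R^D$ are the sources, $q_j\in\mathbb R$ are their weights, $\sigma>0$ is the bandwidth, and $\kappa=(2\pi\sigma^2)^{-D/2}$. Such sums arise in kernel density estimation, and in the prediction step of the marginal particle filter when the state noise is additive and Gaussian [1].

Direct evaluation at $N$ targets takes $O(N^2)$ operations. The fast Gauss transform [2] lowers this cost with Hermite expansions, whose length is exponential in $D$. The improved fast Gauss transform (IFGT) [3] instead clusters the sources and uses a Taylor expansion of bounded total degree for each cluster. Choosing the cluster radius and the degree calls for a good bound on the truncation error.

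Mittelman and Miller [1] gave two such bounds, improving on [3] and [4]. Their Theorem 1 uses the individual sources and weights, and its inequality is a direct application of Cauchy–Schwarz. Their Theorem 2 uses only the cluster radius and the total absolute weight. We regard it as the main theorem, since their choice of IFGT parameters rests on it. The difficulty is to show that a source on the boundary of the cluster is the worst one, which is false if the target is held fixed. The proof in [1], the only one known to us, does this through two auxiliary propositions and a perturbation argument.

In this work we move the target together with the source, which makes the comparison a one-line inequality. We obtain every assertion of Theorem 2 of [1] without using any result of that paper. We also prove its Theorem 1, with one qualification. That theorem says that a certain global maximum can be found by a line search, and the reason given is that there is only one maximum. This reason is false in general, and a search for a local maximum can return a number below the true error. We prove the assertion for a grid search on an explicit interval.

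Section II fixes the notation and reviews earlier bounds. Section III proves the two theorems. Section IV compares the argument with the original one and gives the counterexample, and Section V concludes.

## II. BACKGROUND

We first recall the IFGT expansion for one cluster, and then the known ideas on which the proof draws.

### A. The IFGT

Fix an expansion point $s^*\in\mathbb R^D$ and an integer truncation order $p\ge1$. Put

$$\xi_j=\frac{s_j-s^*}{\sigma},\qquad \tau=\frac{t-s^*}{\sigma},\qquad \rho_j=\|\xi_j\|,\qquad Q=\sum_{j=1}^N|q_j|.$$

In multi-index notation, the IFGT approximation and its truncation error $E_T$ are defined by

$$G(t)=\kappa e^{-\|\tau\|^2/2}\sum_{|\alpha|<p}A_\alpha\tau^\alpha+E_T,\qquad A_\alpha=\frac1{\alpha!}\sum_{j=1}^Nq_je^{-\rho_j^2/2}\xi_j^\alpha .\tag{2}$$

The $j$th Gaussian in (1) equals $e^{-(\rho_j^2+\|\tau\|^2)/2}e^{\xi_j\cdot\tau}$, and $\sum_{|\alpha|=n}\xi_j^\alpha\tau^\alpha/\alpha!=(\xi_j\cdot\tau)^n/n!$ by the multinomial theorem. Hence

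$$E_T=\kappa\sum_{j=1}^Nq_je^{-(\rho_j^2+\|\tau\|^2)/2}\,T_p(\xi_j\cdot\tau),\qquad T_p(x)=\sum_{n\ge p}\frac{x^n}{n!}.\tag{3}$$

For $r,u\ge0$ define

$$g_p(r,u)=e^{-(r^2+u^2)/2}\,T_p(ru).\tag{4}$$

The coefficients of $T_p$ are nonnegative and $|\xi_j\cdot\tau|\le\rho_j\|\tau\|$. Therefore, as in [1],

$$|E_T|\le\kappa F_p(\|\tau\|),\qquad F_p(u)=\sum_{j=1}^N|q_j|\,g_p(\rho_j,u).\tag{5}$$

Equality holds when the weights are nonnegative and $\tau$ and all the $\xi_j$ lie on one ray from the origin. In the notation of [1], $F_p(u)=e^{-u^2/2}\Theta_1(u)$ and $g_p(r,u)=e^{-u^2/2}\Theta_2(u,r)$.

### B. Earlier Bounds

Raykar *et al.* [4] estimate the Taylor remainder and then complete the square. In the present scaling this gives $g_p(r,u)\le e^{-(u-r)^2/2}(ru)^p/p!$. Cotter *et al.* [5] use the simpler bound $(ru)^p/p!$ for Taylor features of the Gaussian kernel. The extremal role of parallel vectors is also noted in [6].

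We complete the square as in [4], but keep the exact remainder as in [1]. The factor that results, $e^{-x}T_p(x)$, is classical: it is both a Poisson tail probability and the gamma distribution function [7, eq. 6.5.13]. Its log-concavity is also well known [8], and is the fact behind (8) below. We derive directly everything that we use.

## III. ERROR BOUNDS FOR THE IFGT

We now prove the bound for known sources and the bound for a known radius, numbered as in [1]. Neither proof depends on the other. Both use two consequences of the identity

$$T_p'(x)=T_p(x)+\frac{x^{p-1}}{(p-1)!}.\tag{6}$$

First, let $P_p(x)=e^{-x}T_p(x)$. Then $P_p'(x)=e^{-x}x^{p-1}/(p-1)!$, so $P_p$ increases strictly on $[0,\infty)$, from $P_p(0)=0$ to the limit $1$. Completing the square in (4) gives

$$g_p(r,u)=e^{-(u-r)^2/2}\,P_p(ru).\tag{7}$$

Second, for $r,u>0$, equations (4) and (6) give

$$\frac{\partial}{\partial u}\log g_p(r,u)=r-u+\frac{p}{u\,M_p(ru)},\tag{8}$$

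where

$$M_p(x)=\frac{p!\,T_p(x)}{x^p}=1+\frac{x}{p+1}+\frac{x^2}{(p+1)(p+2)}+\cdots$$

is increasing and at least $1$ for $x>0$. The right side of (8) is thus strictly decreasing in $u$. It is positive for $u\le r$. It is negative for $u\ge r+\sqrt p$, where it is at most $-\sqrt p+p/u$.

In the first theorem we set aside the trivial case in which every $q_j\rho_j$ is zero, since then $E_T$ and $F_p$ vanish identically.

***Theorem 1 (known sources):*** Suppose that some $q_j\rho_j\ne0$, and let $r_0\ge\max_j\rho_j$. At every target,

$$|E_T|\le\kappa\max_{u>0}F_p(u),\tag{9}$$

and the right side is strictly decreasing in $p$. A line search finds the maximum to any prescribed relative accuracy: for $h>0$ and the grid $u_k=\sqrt p+kh$, $k=0,\dots,\lceil r_0/h\rceil$,

$$\max_kF_p(u_k)\le\max_{u>0}F_p(u)\le e^{h^2}\max_kF_p(u_k).\tag{10}$$

*Proof:* By (7), $F_p$ is positive on $(0,\infty)$ and tends to zero at both ends, so it has a global maximizer $a>0$. Now (9) follows from (5). Moreover

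$$F_p(u)=e^{-u^2/2}\sum_{n\ge p}d_nu^n,\qquad d_n=\frac1{n!}\sum_{j=1}^N|q_j|e^{-\rho_j^2/2}\rho_j^n>0 .$$

Thus $F_{p+1}<F_p$ on $(0,\infty)$, and evaluating at a maximizer of $F_{p+1}$ proves the strict decrease.

For (10), let $\pi_n$, $n\ge p$, be the probabilities proportional to $d_na^n$. The equation $F_p'(a)=0$ says that $\sum_n n\pi_n=a^2$, so $a\ge\sqrt p$. By (8), every nonzero summand of $F_p$ in (5) has negative derivative for $u\ge r_0+\sqrt p$, so $a<r_0+\sqrt p$. Some grid point therefore equals $a+\delta$ with $0\le\delta<h$. Jensen's inequality and the bound $\log(1+x)\ge x-x^2/2$ for $x\ge0$ give

$$\frac{F_p(a+\delta)}{F_p(a)}=e^{-a\delta-\delta^2/2}\sum_{n\ge p}\pi_n\Big(1+\frac\delta a\Big)^{n}\ge e^{-a\delta-\delta^2/2}\Big(1+\frac\delta a\Big)^{a^2}\ge e^{-\delta^2}.$$

This proves the second inequality in (10), and the first is immediate. $\square$

We turn to the main theorem. The quantity $\epsilon_p$ below is denoted $\epsilon_p^{\mathrm{IFGT}_3}$ in [1].

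***Theorem 2 (known radius):*** Let $r_0>0$, and suppose that $\|s_j-s^*\|\le r_0\sigma$ for all $j$. At every target,

$$|E_T|\le Q\,\epsilon_p(r_0),\qquad \epsilon_p(r_0)=\kappa\max_{u>0}g_p(r_0,u).\tag{11}$$

The function $g_p(r_0,\cdot)$ increases strictly up to a point $a\in(r_0,r_0+\sqrt p)$ and decreases strictly after it, so a line search by bisection finds its global maximum. The constant $\epsilon_p(r_0)$ is strictly increasing in $r_0$ and strictly decreasing in $p$. No smaller constant is valid for all such sources and weights.

*Proof:* For $r=r_0$, the derivative (8) is continuous and strictly decreasing in $u$, positive at $r_0$, and negative at $r_0+\sqrt p$. Its unique zero is the required point $a$, and bisection on the sign of (8) converges to it.

Adding the same $h>0$ to $r$ and $u$ leaves $u-r$ unchanged and increases $ru$. Hence, by (7),

$$\boxed{\,g_p(r,u)<g_p(r+h,\,u+h)\,}\qquad(r,u\ge0,\ h>0).\tag{12}$$

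Since $\rho_j\le r_0$, it follows that

$$\kappa\, g_p(\rho_j,\|\tau\|)\le\kappa\, g_p(r_0,\|\tau\|+r_0-\rho_j)\le\epsilon_p(r_0).$$

Substitution in (5) proves (11).

Taking $(r,u)=(r_0,a)$ in (12) gives $\epsilon_p(r_0)<\epsilon_p(r_0+h)$. Since $T_{p+1}<T_p$ on $(0,\infty)$ and the maxima are attained, $\epsilon_{p+1}(r_0)<\epsilon_p(r_0)$. Finally, (11) is an equality for a single source with $q_1=1$ and $\rho_1=r_0$, at the target $\tau=a\xi_1/r_0$. $\square$

## IV. ANALYSIS OF THE PROOF AND OF THE LINE SEARCH

We describe which steps of the original argument have been removed, and then explain why the two theorems need different line searches.

### A. Comparison With the Original Proof

Starting from (5), the proof of (11) in [1] has four steps.

1. It argues that $g_p(r,\cdot)$ has a single maximum.
2. It differentiates in $u$ at $u=r$ and uses step 1 to place the maximizer to the right of $r$ [1, Proposition 1].
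3. It differentiates in $r$ to show that $g_p(r,u)$ increases with $r$ while $r<u$ [1, Proposition 2].
4. It compares difference quotients at the maximizer to conclude that $\epsilon_p$ is increasing.

Inequality (12) replaces all four. It needs only the completed square and the monotonicity of $P_p$. It uses no information about the maximizer and no regularity of $\epsilon_p$. Formula (8) is needed in Theorem 2 only for the line search, since (7) already shows that the maximum exists.

The new proof also closes a gap. Step 1 is justified in [1] by the principle that the product of an increasing function and a decreasing function is monotone or has a single extremum. This principle is false. For $g_p(r,\cdot)$ the conclusion is nevertheless correct, by (8). The same principle is applied to $F_p$ in the proof of [1, Theorem 1], and there the conclusion fails.

### B. Choosing the Line Search

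*1) The Bound in Theorem 1:* Two sources are enough to defeat a local search.

***Proposition 1:*** For every $p\ge1$ there are two sources of unit weight for which $F_p$ has at least two local maxima. For $p=1$ they can be chosen so that one local maximum of $\kappa F_1$ is below $0.88\kappa$, while $E_T>0.99\kappa$ at some target. After a change of one weight, $F_1$ has two distinct global maximizers.

*Proof:* The construction is given in the Appendix.

The grid in (10) is valid however many local maxima there are, and its size depends only on $r_0/h$. For example, take $h=0.1$ and the radius $r_0=3$ used in the experiments of [1]. Then 31 evaluations of $F_p$ give a guaranteed error bound that exceeds (9) by less than 1.1%.

*2) The Bound in Theorem 2:* Here bisection always succeeds. After $m$ steps it confines the maximizer to an interval of length $2^{-m}\sqrt p$, whatever the radius and the dimension.

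## V. CONCLUSION

The majorant of the IFGT truncation error is a function of the difference of the source and target radii, multiplied by an increasing function of their product. Increasing both radii equally can therefore only increase it, and this proves the Mittelman–Miller bound for sources in a ball about the expansion point. The function maximized in that bound is unimodal. Its counterpart for known sources need not be, but a grid search determines its maximum to any prescribed relative accuracy.

## APPENDIX
## PROOF OF PROPOSITION 1

Choose $r>0$ with $P_p(r^2)\ge1/2$, and a unit vector $v$. Let $\xi_1=rv$, $\xi_2=(r+6)v$ and $q_1=q_2=1$. By (7),

$$F_p(r)\ge\tfrac12,\qquad F_p(r+3)<2e^{-9/2}<0.03,\qquad F_p(r+6)\ge\tfrac12 .$$

Since $F_p$ vanishes at $0$ and at infinity, it has a local maximum in $(0,r+3)$ and another in $(r+3,\infty)$.

For $p=1$ we have $P_1(x)=1-e^{-x}$, so we may take $r=1$. Writing $w$ for the first weight,

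$$F_1(u)=w\,e^{-(u-1)^2/2}(1-e^{-u})+e^{-(u-7)^2/2}(1-e^{-7u}).$$

Let $w=1$. The first term is at most $1-e^{-2}<0.865$ on $[0,2]$ and at most $e^{-1/2}<0.865$ on $[2,4]$. The second is below $e^{-9/2}<0.012$ on $[0,4]$. The local maximum in $(0,4)$ is therefore below $0.88$. At $\tau=7v$ equality holds in (5), so

$$E_T=\kappa F_1(7)>\kappa(1-e^{-49})>0.99\kappa .$$

Now let $w$ range over $[1,2]$, and let $L(w)$ and $R(w)$ be the maxima of $F_1$ on $[0,4]$ and $[4,\infty)$. Both are continuous in $w$, because the coefficient of $w$ in $F_1$ is bounded by $1$. We have shown that $L(1)<R(1)$, while

$$L(2)\ge2(1-e^{-1})>1+2e^{-9/2}\ge R(2).$$

Hence $L(w)=R(w)>0.99$ for some $w\in(1,2)$. Since $F_1(4)<3e^{-9/2}<0.04$, the global maximum is then attained on both sides of $u=4$. $\square$
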